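# A Sharp Sparsity Threshold for the Universality of Graph Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz, Huang and Villar introduced a random graph model with a sparsity parameter $\gamma$, and showed that graph convolutions can represent every signal on a graph with full rank and simple spectrum. We determine when the model satisfies these hypotheses. For block kernels with degree function $(1+|u|)^{-\alpha}$, $\alpha>1$, both hold up to a sharp threshold $\gamma_c=CN^{-1+1/(2\alpha)}$, with $C$ explicit. Just past the threshold all degrees are still polynomial in $N$, but the null space has linear dimension and holds a constant fraction of the energy of the community signal.

## 1. Introduction

Expressivity results for spectral graph neural networks (GNNs) usually assume that the graph has no repeated eigenvalues [1, 2]. Ruiz, Huang and Villar [1] use such a result to explain why GNNs can outperform spectral embeddings on sparse graphs, which they sample from a dense-sparse graph model (DSGM). They do not ask whether these graphs satisfy the assumption.

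In this paper, we ask how sparse a DSGM graph can be before graph convolutions stop being universal. We answer this for all integrable power-law block kernels, including the one used in the experiments of [1].

Our results give a sharp threshold. On its dense side, the adjacency matrix is invertible with simple spectrum, and convolutions are universal (Thm. 1). On its sparse side, we compute the nullity and show that no convolution of noisy features approximates the community signal in mean square (Thm. 2). The proofs use two results of independent interest. Zero is the heaviest spectral atom of mixed Poisson trees (Thm. 3), and a random principal block of polylogarithmic size can make a whole spectrum simple (Thm. 4).

**Related work.** Simple spectrum was proved for dense Erdős–Rényi graphs in [3], for polynomial degrees in [4], for polylogarithmic degrees in [5], and for deterministic matrices with noise in every entry in [6]. Controllability of dense random graphs is proved in [7]. These results use homogeneous randomness, whereas our edge probabilities range from order $1$ to order $1/N$. Erdős–Rényi graphs become invertible when isolated nodes disappear [8]. The threshold found here is not caused by any small subgraph. Leading eigenvalues in a related infinite-mean model are studied in [14].

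We use the rank formula of Bordenave, Lelarge and Salez [9], who also note that a large minimum degree does not exclude linear nullity, and Salez's description of spectral atoms [10]. These determine multiplicities only up to $o(N)$. Removing such an error by adding high-degree nodes last is an idea of Ferber, Kwan, Sah and Sawhney [11], which we apply to all eigenvalues at once. The proof of Thm. 4 adapts the strategy of [3], the greedy inverse Littlewood–Offord argument of [12], and the decoupling of [13].

## 2. Preliminary Definitions

For a symmetric matrix $A$, we write $A[U]$ for the principal submatrix on $U$. The spectrum is *simple* if all eigenvalues have multiplicity one. An event holds *whp* if its probability tends to $1$ as $N\to\infty$. The letters $c,C$ denote positive constants independent of $N$.

### 2.1 The Dense-Sparse Graph Model

**Definition 1** (Power-law DSGM; see [1, Defs. 2 and 3]). Fix $\alpha>1$ and $p,q\in(0,1)$. Given $\gamma=\gamma_N>0$, put
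$$u_i=(i-\lfloor N/2\rfloor-\tfrac12)\gamma,\qquad y_i=\operatorname{sign}(u_i),\qquad \theta(u)=(1+|u|)^{-\alpha},\qquad 1\le i\le N.$$
Distinct nodes $i,j$ are joined independently with probability $P_{ij}=p\,\theta(u_i)\theta(u_j)$ if $y_i=y_j$, and $P_{ij}=q\,\theta(u_i)\theta(u_j)$ otherwise. The adjacency matrix is $A$, and $y$ is the *community signal*.

### 2.2 Graph Convolutions

A graph convolution maps an input $X\in\mathbb R^{N\times D}$ to
$$\hat y=\sum_{k=0}^{K-1}A^kXh_k,\qquad h_k\in\mathbb R^D. \tag{1}$$
For $D=1$, we call the input $x$ *universal* if every vector in $\mathbb R^N$ has the form (1) with $K\le N$. By [1, Thm. 2], this holds if $A$ is invertible with simple spectrum and $x$ is orthogonal to no eigenvector.

## 3. Main Results

We measure density by
$$d_N=\frac{p+q}{2}\,N\Big(\frac{N\gamma}{2}\Big)^{-2\alpha},$$
and assume throughout that $d_N\to d\in[0,\infty]$. With $E_\alpha(t)=\int_0^1e^{-tx^{-\alpha}}dx$, define
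$$\frac1{d_\alpha}=\inf_{s>0}\,\sup_{t>0}\frac{1-E_\alpha(s)-E_\alpha(t)}{st},\qquad
\nu(d)=\sup_{s>0}\,\inf_{t>0}\Big\{E_\alpha(s)+E_\alpha(t)-1+\frac{st}{d}\Big\}, \tag{2}$$
and $\nu(0)=1$. Lemma 1 shows that $0<d_\alpha<\infty$. We have $d_N=d_\alpha(\gamma_c/\gamma)^{2\alpha}$, where
$$\gamma_c=2\Big(\frac{p+q}{2d_\alpha}\Big)^{1/(2\alpha)}N^{-1+1/(2\alpha)}.$$

### 3.1 Universality on Denser Graphs

**Theorem 1** (Universality). *If $d_\alpha<d\le\infty$, then whp $A$ is invertible and has simple spectrum. Moreover, each of the following inputs is universal whp:*

1. *a random signal $x$ that has a density on $\mathbb R^N$ and is independent of the graph;*
2. *the signal $x$ or $y$, set to zero outside an independent training set that contains each node independently with a fixed probability $\tau\in(0,1)$.*

*Proof.* See Appendix A.1.

### 3.2 Limitations on Sparser Graphs

**Theorem 2** (Loss of the community signal). *Suppose $0\le d<d_\alpha$, and let $\Pi$ be the orthogonal projection onto $\ker A$. Then:*

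1. *$N^{-1}\dim\ker A\to\nu(d)>0$ in probability.*
2. *Whp $\|\Pi y\|^2\ge cN$.*
3. *Let $X=y\beta^\top+Z$, where $\beta\in\mathbb R^D$ and $\Sigma\succ0$ are fixed, and $Z$ has i.i.d. $\mathcal N(0,\Sigma)$ rows independent of the graph. Whp every output (1), for every $K$ and all taps, satisfies $\|\hat y-y\|^2\ge cN$.*

*Proof.* See Appendix A.2.

Part 2 makes precise the suggestion in [1] that sparsity moves community information away from the leading eigenvectors. Even the span of *all* eigenvectors with nonzero eigenvalue misses a constant fraction of $y$. Part 3 covers the Gaussian mixture features of [1]. Both parts concern the squared error of linear methods, and do not rule out accurate classification after a nonlinearity.

The obstruction is not local. For $0<d<\infty$, the minimum degree has order $N^{(\alpha-1)/(2\alpha)}$, and by Lemma 3 every null vector has at least $c\sqrt N$ nonzero entries.

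### 3.3 Why Full Rank and Simple Spectrum Fail Together

Formula (2) concerns only the eigenvalue zero. The next theorem explains why no other eigenvalue acquires linear multiplicity first.

Let $\mu$ be a finite nonzero measure with compact support in $(0,\infty)$. In the *mixed Poisson tree*, the root has a weight with law $\mu/|\mu|$. The weights of the children of a node of weight $w$ form a Poisson process of intensity $ww'\mu(dw')$. Let $\sigma_\mu$ be $|\mu|$ times the expected adjacency spectral measure at the root, and put
$$\Phi_\mu(a,b)=\int(e^{-wa}+e^{-wb}-1)\,\mu(dw)+ab .$$

**Theorem 3** (Zero is the heaviest atom). *For every $\lambda\in\mathbb R$,*
$$\sigma_\mu(\{\lambda\})\le\sigma_\mu(\{0\})=\sup_{a>0}\inf_{b>0}\Phi_\mu(a,b).$$

*Proof.* See Appendix A.3. The equality is a restatement of [9, Thm. 2].

To reach multiplicity exactly one, we use the dense block at the center of the DSGM. Fix $\kappa\in(0,1/2]$ and put $\omega=\kappa(1-\kappa)$. Let $\zeta_i$ be independent, equal to $\pm1$ with probability $\omega/2$ each and to $0$ otherwise. Define $\rho(v)=\mathbb P(\sum_i\zeta_iv_i=0)$.

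**Theorem 4** (A small random block suffices). *Let $A$ be a real symmetric $N\times N$ matrix, and let $H$ be a set of $n\ge\log^3N$ indices. Suppose that the entries of $A[H]$ above the diagonal are independent Bernoulli variables with means in $[\kappa,1-\kappa]$, and that the diagonal and all entries outside $A[H]$ are deterministic. Assume that:*

*(a) every eigenvalue of $A[H^c]$ has multiplicity at most $\log_2N$;*

*(b) for some $H_0\subset H$ of size $\lfloor n/3\rfloor$, no eigenvector of $A[H^c]$ is orthogonal to all the columns $A_{H^c,i}$, $i\in H_0$.*

*Then whp, uniformly in the deterministic entries, $A$ is invertible, its spectrum is simple, and every eigenvector satisfies $\rho(v_H)<N^{-3}$.*

*Proof.* See Appendix A.4.

## 4. A Numerical Example

The experiments in [1] use $\alpha=2$, for which $E_2(t)=e^{-t}-\sqrt{\pi t}\,\operatorname{erfc}\sqrt t$. Numerically, the first extremum in (2) is attained at $s=t\approx0.205$. This gives
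$$d_2\approx0.202,\qquad \gamma_c\approx2.51\,(p+q)^{1/4}N^{-3/4}.$$
These decimals are not used in the proofs. At $\gamma_c$ the smallest expected degree has order $N^{1/4}$, and it falls to order one only at $\gamma\asymp N^{-2/3}$.

For $N=1000$ the formula gives $\gamma_c\approx0.014(p+q)^{1/4}$, comparable to the sparse setting $\gamma=0.01$ of [1]. The comparison is only indicative, since our results are asymptotic. We do not treat the critical case $d=d_\alpha$.

## References

[1] L. Ruiz, N. Huang, S. Villar, "A spectral analysis of graph neural networks on dense and sparse graphs," arXiv:2211.03231.

[2] X. Wang, M. Zhang, "How powerful are spectral graph neural networks," ICML, 2022.

[3] T. Tao, V. Vu, "Random matrices have simple spectrum," *Combinatorica* 37, 2017.

[4] K. Luh, V. Vu, "Sparse random matrices have simple spectrum," arXiv:1802.03662.

[5] P. Lopatto, K. Luh, "Tail bounds for gaps between eigenvalues of sparse random matrices," arXiv:1901.05948.

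[6] K. Luh, R. Vogel, A. Yu, "Eigenvalue gaps of random perturbations of large matrices," arXiv:2211.00606.

[7] S. O'Rourke, B. Touri, "On a conjecture of Godsil concerning controllable random graphs," *SIAM J. Control Optim.* 54, 2016.

[8] K. Costello, V. Vu, "The rank of random graphs," *Random Structures Algorithms* 33, 2008.

[9] C. Bordenave, M. Lelarge, J. Salez, "The rank of diluted random graphs," *Ann. Probab.* 39, 2011.

[10] J. Salez, "Spectral atoms of unimodular random trees," *J. Eur. Math. Soc.* 22, 2020. Numbering as in arXiv:1609.09374.

[11] A. Ferber, M. Kwan, A. Sah, M. Sawhney, "Singularity of the $k$-core of a random graph," arXiv:2106.05719.

[12] M. Campos, M. Jenssen, M. Michelen, J. Sahasrabudhe, "Singularity of random symmetric matrices revisited," arXiv:2011.03013.

[13] K. Costello, T. Tao, V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Math. J.* 135, 2006.

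[14] A. Catanzaro, R. S. Hazra, D. Garlaschelli, "Spectra of random graphs with discrete scale invariance," arXiv:2509.12407.

[15] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2, Cambridge University Press, 2024.

[16] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.* 6, 1961.

## A. Appendix

The proofs of Thms. 3 and 4 do not use Thms. 1 and 2. We use the following standard fact throughout.

**Fact 1.** *Adding a row and column to a symmetric matrix $B$ changes each multiplicity by at most one. If the new column $\xi$ satisfies $\xi^\top v\ne0$ for some $\lambda$-eigenvector $v$ of $B$, then the multiplicity of $\lambda$ drops by one.*

The first claim is interlacing. For the second, a $\lambda$-eigenvector $(z,z_0)$ of the larger matrix satisfies $(B-\lambda)z+z_0\xi=0$. Pairing with $v$ gives $z_0=0$. So the new eigenspace is the old one intersected with $\xi^\perp$.

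### A.1 Proof of Theorem 1

We use two known results.

**Proposition 1** ([15, Ch. 3] and [10, Thm. 1]). *Let $n$ nodes have types $x_i$ in a compact metric space, with empirical law converging to $\pi$. Join them independently with probabilities $(k(x_i,x_j)+o(1))/n$, where the error is uniform and $k$ is symmetric, positive and continuous. The graph converges locally in probability to the tree whose root type has law $\pi$ and whose offspring intensity is $k(x,x')\pi(dx')$. Its empirical spectral distribution converges in probability, in Kolmogorov distance, to the expected spectral measure at the root.*

**Proposition 2** (Kolmogorov–Rogozin [16]). *For independent real random variables $Y_i$,*
$$\sup_x\mathbb P\Big(\sum_iY_i=x\Big)\le C\Big(\sum_i\big(1-\sup_x\mathbb P(Y_i=x)\big)\Big)^{-1/2}.$$

Relabel the nodes $1,\dots,N$ in the order $\gamma/2,-\gamma/2,3\gamma/2,\dots$. For $\varepsilon\in[0,1]$, let
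$$R_\varepsilon=\{j\le\varepsilon N: 9\nmid j\},\qquad U_\varepsilon=\{1,\dots,N\}\setminus R_\varepsilon .$$
We first bound multiplicities on $U_\varepsilon$, and then restore the nodes of $R_\varepsilon$. Let $\pi_\varepsilon$ have density $1/9$ on $(0,\varepsilon]$ and $1$ on $(\varepsilon,1]$. For $0<d<\infty$, put
$$F_\varepsilon(s,t)=\int\big(e^{-sx^{-\alpha}}+e^{-tx^{-\alpha}}-1\big)\pi_\varepsilon(dx)+\frac{st}d,\qquad \nu_\varepsilon=\sup_{s>0}\inf_{t>0}F_\varepsilon(s,t).$$
Thus $\nu_0=\nu(d)$.

**Lemma 1.** *We have $0<d_\alpha<\infty$. If $0<d<d_\alpha$, then $\nu(d)>0$. If $d_\alpha<d<\infty$, then $\nu_\varepsilon\le0$ for all small $\varepsilon$.*

*Proof.* We have $E_\alpha(r)\le e^{-r}$, and $1-E_\alpha(t)\ge t^{1/\alpha}/2$ for $t\le1$. Since $\alpha>1$, there is $r_0=r_0(d)\ge1$ such that, for all $\varepsilon$,
$$F_\varepsilon(r,e^{-r})\le e^{-r}-\tfrac1{18}e^{-r/\alpha}+re^{-r}/d<0\qquad(r\ge r_0).$$
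By symmetry of $F_\varepsilon$, we get $\inf_tF_\varepsilon(s,t)<0$ for all $s$ outside $I=[e^{-r_0},r_0]$.

One $r_0$ works for all $d\ge1$. Choose $t$ with $E_\alpha(t)<1-E_\alpha(e^{-r_0})$. For large $d$ we then have $F_0(s,t)<0$ on $I$, so $d_\alpha<\infty$. At $s=1$ the numerator in (2) is at most $1$ and is negative for small $t$, so $d_\alpha>0$.

If $d<d_\alpha$, some $s$ has $F_0(s,t)>0$ for all $t>0$. Also $F_0(s,0)>0$, and $F_0(s,t)\to\infty$ as $t\to\infty$. Hence $\nu(d)>0$.

If $d>d_\alpha$, the upper semicontinuous function $\inf_tF_0(s,t)$ is negative on $I$, so its maximum there is negative. The claim follows from $|F_\varepsilon-F_0|\le\varepsilon$. ∎

**Lemma 2.** *Let $0<d<\infty$. The nullity and the largest eigenvalue multiplicity of $A[U_\varepsilon]$, each divided by $N$, converge in probability to $\nu_\varepsilon$.*

*Proof.* Delete the nodes $j\le\eta N$. This changes each multiplicity by at most $\eta N$. Give node $j$ the type $(j/N,y_j)$. Since $9$ is odd, the two signs are asymptotically equally frequent at each position. Since $N\gamma\to\infty$, uniformly on the remaining nodes,
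$$NP_{ij}=\frac{2p\mathbb 1\{y_i=y_j\}+2q\mathbb 1\{y_i\ne y_j\}}{p+q}\;d\,\Big(\frac{ij}{N^2}\Big)^{-\alpha}+o(1).$$
The first factor averages to $1$ over $y_j$. After forgetting signs, the limit in Prop. 1 is therefore the mixed Poisson tree whose measure $\mu$ is the image of $\pi_\varepsilon|_{[\eta,1]}$ under $x\mapsto\sqrt d\,x^{-\alpha}$.

Kolmogorov convergence controls all atoms uniformly. By Thm. 3, both normalized multiplicities of the truncated graph converge to $\sup\inf\Phi_\mu$. Finally, $|\Phi_\mu(s/\sqrt d,t/\sqrt d)-F_\varepsilon(s,t)|\le\eta$. Let $\eta\to0$. ∎

For $0<d\le\infty$, put $M=\min(N,\lceil1/\gamma\rceil)$, $w_j=\min(1,(M/j)^\alpha)$ and $w(S)=\sum_{j\in S}w_j$. Then
$$P_{ij}\asymp w_iw_j,\qquad Nw_N^2\asymp\min(N,d_N),\qquad M=Nw_N^{1/\alpha}\ge cN^{1-1/(2\alpha)}. \tag{3}$$

**Lemma 3.** *Let $0<d\le\infty$ and $\Gamma\ge1$. There is $\delta>0$ such that whp the following holds. For every node set $V$ containing all multiples of $9$, the support $S$ of every eigenvector of $A[V]$ satisfies*
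$$w_Nw(S)\ge\min(\Gamma,\delta Nw_N^2).$$

*Proof.* By the eigenvalue equation, no node of $V\setminus S$ has exactly one neighbor in $S$. It therefore suffices to show that whp every nonempty $S$ with $k=|S|\le\delta N$ and $t=w(S)\le\Gamma/w_N$ has such a node among the multiples of $9$.

Fix $S$ and let $m=\min\{N,M\max(1,t)^{1/\alpha}\}$. For $j\in(m/2,m]$ we have $\min(1,t)\le w_jt\le2^\alpha\Gamma$. All $P_{ij}$ are at most $\max(p,q)<1$. Hence each such $j\notin S$ has exactly one neighbor in $S$ with probability at least
$$c\,w_jt\,e^{-Cw_jt}\ge c_\Gamma\min(1,t),$$
independently over $j$. With $\chi=(\alpha-1)/(2\alpha)$, the bound $t\ge kw_N$ and (3) give
$$m\min(1,t)\ge\min\{N,Mt,Mt^{1/\alpha}\}\ge ck(N/k)^\chi .$$
For small $\delta$ this implies $k\le m/100$, so at least $m/30$ multiples of $9$ lie in $(m/2,m]\setminus S$. Decreasing $\delta$ if necessary, the failure probability for $S$ is at most
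$$\exp\big(-c'_\Gamma k(N/k)^\chi\big)\le(eN/k)^{-2k}.$$
A union bound gives $\sum_{k\le\delta N}(eN/k)^{-k}=o(1)$. ∎

*Proof of Thm. 1.* **Step 1: choice of $\varepsilon$.** By Prop. 2, there is $\Gamma_0\ge1$ with the following property. If a fixed vector has support $S\not\ni j$ and $w_jw(S)\ge\Gamma_0$, then column $j$ of $A$ is orthogonal to it with probability at most $1/16$.

If $d=\infty$, take $\varepsilon=1$ and apply Lemma 3 with $\Gamma=\Gamma_0$. If $d<\infty$, apply it with $\Gamma=1$. In that case $M=o(N)$, so $w_j\ge\varepsilon^{-\alpha}w_N$ on $R_\varepsilon$ for large $N$, and we take $\varepsilon>0$ small. In both cases, whp,
$$w_jw(\operatorname{supp}v)\ge\Gamma_0\quad\text{for all }j\in R_\varepsilon \tag{4}$$
for every eigenvector $v$ of every $A[V]$ with $V\supset U_\varepsilon$.

Let $H$ be the first $n=\lfloor\sqrt N\rfloor$ nodes of $R_\varepsilon$, and let $r=|R_\varepsilon\setminus H|$. Whp all multiplicities of $A[U_\varepsilon]$ are at most $r/4$. For $d<\infty$ this follows from Lemmas 1 and 2. For $d=\infty$ it follows from $|U_1|\le N/9$.

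**Step 2: logarithmic multiplicities.** Condition on such an $A[U_\varepsilon]$. Add the nodes of $R_\varepsilon\setminus H$ one at a time, obtaining $B_0=A[U_\varepsilon],\dots,B_r=A[H^c]$. Let
$$\Psi_t=\sum_{\lambda\in\operatorname{spec}B_t}4^{\operatorname{mult}(\lambda)},$$
summed over distinct eigenvalues. Let $\mathcal G_t$ be the event that (4) holds for all eigenvectors of $B_0,\dots,B_t$. It is determined by $B_t$.

On $\mathcal G_t$, Fact 1 shows that the next node multiplies each term of $\Psi_t$ by at most $1/4+4/16=1/2$ in conditional expectation. New eigenvalues are simple and contribute at most $4N$. Hence
$$\mathbb E[\Psi_r\mathbb 1_{\mathcal G_r}]\le2^{-r}N4^{r/4}+8N\le9N.$$
Thus whp $\mathcal G_r$ holds and $\Psi_r\le N^2$. This gives hypothesis (a) of Thm. 4.

**Step 3: the central block.** Condition on such a $B_r$, and fix $H_0\subset H$ of size $\lfloor n/3\rfloor$. Reveal the columns $A_{H^c,i}$, $i\in H_0$, in turn. For each eigenspace, let $k$ be the dimension of its part orthogonal to the columns revealed so far. By (4), each new column multiplies $4^k\mathbb 1\{k>0\}$ by at most $1/2$ in conditional expectation. So hypothesis (b) fails with probability at most $N^22^{-\lfloor n/3\rfloor}$.

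By (3), $w_j=1$ on $H$. The edge probabilities inside $H$ therefore lie in $[\kappa,1-\kappa]$ for a constant $\kappa\le\min(\tau,1-\tau)$. Conditionally on all other edges, Thm. 4 gives invertibility and simple spectrum.

**Step 4: inputs.** Let $\mathcal T$ be the training set. The function $\rho$ is invariant under sign changes of coordinates. By Thm. 4 and inequality (8) below, each of the $N$ eigenvectors has $\sum_{i\in\mathcal T}y_iv_i=0$ with probability at most $N^{-3}$. So the masked $y$ is universal whp. In particular, no eigenvector vanishes on $\mathcal T$. Since $x$ has a density, both $x$ and the masked $x$ are then almost surely orthogonal to no eigenvector. ∎

### A.2 Proof of Theorem 2

**Part 1.** For $d>0$, use Lemmas 1 and 2 with $\varepsilon=0$. For $d=0$, deleting the $\eta N$ central nodes leaves $o(N)$ edges in expectation, for each fixed $\eta>0$. Hence the rank is $o(N)$ in probability.

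**Part 2.** Merging two nodes of one community adds their rows and produces a typical node of larger weight. Their labels, however, do not add. We show that this is incompatible with $y$ lying close to the range of $A$.

Index each community separately by $k=1,2,\dots$, and put $\theta_k=\theta((k-\frac12)\gamma)$. For fixed $\mathbf m=(m_+,m_-)$, let $\mathbb P_{\mathbf m}$ be the law of the graph with the outermost $m_\pm$ nodes of community $\pm$ deleted. Write $r=\Pi y$ in any of these graphs, and let $\eta=\nu(d)/10$. For small $\epsilon>0$, define
$$\psi_m=\max_{m_++m_-=m}\ \limsup_{N\to\infty}\ \mathbb P_{\mathbf m}\big(\|r\|^2\le\epsilon N+2m\big).$$
We prove $\psi_m\le\psi_{m+1}/2$ for all $m$. This gives $\psi_0=0$, as required.

*Good pairs.* Call an ordered pair of distinct nodes *eligible* if they lie in the same community and both have index at least $\eta N$. Call it *good* if also
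$$\Pi_{ii},\Pi_{jj}\ge\eta,\qquad |\Pi_{ij}|\le\eta/2,\qquad |r_i|,|r_j|\le\eta/8 .$$
By Part 1 and Fact 1, whp $\operatorname{tr}\Pi\ge9\eta N$. Then at least $8\eta N$ nodes have $\Pi_{ii}\ge\eta$. If $\|r\|^2\le2\epsilon N$ and $\epsilon\le\eta^3/128$, at least $5\eta N$ of these have index at least $\eta N$ and $|r_i|\le\eta/8$. One community contains at least half of them. Since $\sum_j\Pi_{ij}^2\le1$, there are at least $\eta^2N^2$ good pairs for large $N$.

*Merging a good pair.* Let $(i,j)$ be good, with common label $\varsigma$. Replace $i,j$ by one node $*$ with that label. Let $L$ be the linear map that copies coordinate $*$ to both $i$ and $j$ and keeps the others. Put $A'=L^\top AL$, and define $y',\Pi',r'$ accordingly.

The block $\Pi[\{i,j\}]$ has least eigenvalue at least $\eta/2$. So there is a null vector $v=\Pi(ae_i+be_j)$ with $v_i=v_j=1$ and $|a|+|b|\le4/\eta$. It satisfies
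$$2\le\|v\|^2=a+b,\qquad |\langle v,y\rangle|=|ar_i+br_j|\le1/2.$$

If $A'z=0$, then $ALz$ is a multiple of $e_i-e_j$. Applying $\Pi$ shows that this multiple is zero. Thus $\ker A'=\{z:Lz\in\ker A\}$. Write $v=Lv'$. For every $z\in\ker A'$,
$$\langle v',z\rangle=\langle v,Lz\rangle-z_*=(a+b-1)z_*,\qquad \langle y',z\rangle=\langle L^\top r-\varsigma e_*,z\rangle .$$
The first identity gives $\Pi'e_*=v'/(a+b-1)$. The second gives $r'=\Pi'(L^\top r-\varsigma e_*)$. Therefore
$$|r'_*|=\frac{|\langle v,y\rangle-\varsigma|}{a+b-1}\ge\frac\eta8,\qquad \|r'\|^2\le\|r\|^2+2. \tag{5}$$

*The law of the merged graph.* Now fix any eligible pair, without conditioning on its being good. Let $k(i,j)$ be the largest $k$ with $\theta_k\ge\theta_i+\theta_j$. Since $N\gamma\to\infty$, we have $\eta N/4\le k(i,j)<\min(i,j)$ for large $N$.

Put $\vartheta=(N\gamma)^{-\alpha}$, which is $O(N^{-1/2})$. For indices $k\ge\eta N/4$, we have $\theta_k\asymp\vartheta$ and $\theta_k-\theta_{k+1}\asymp\vartheta/N$. In particular, each value of $k(i,j)$ arises from at most $CN$ pairs.

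Give $*$ the index $k(i,j)$, and renumber the other nodes of its community in order. Each index moves by at most one. Let $\mathbf m'$ be $\mathbf m$ with $m_\varsigma$ increased by one. We claim that the law of $A'$ is within $o(1)$ of $\mathbb P_{\mathbf m'}$ in total variation, uniformly over eligible pairs.

First replace $A'_{**}$ by $0$, and each $A_{il}+A_{jl}$ by a Bernoulli variable of the same mean. This costs
$$O\Big(\vartheta^2\Big(1+\sum_l\theta_l^2\Big)\Big)=O\big(\vartheta^2(1+1/\gamma)\big)=o(1).$$
The resulting edge probabilities differ from those of $\mathbb P_{\mathbf m'}$ by factors $1+O(1/N)$, and only on pairs whose probability is $O(\vartheta)$. The relative entropy is thus at most $N^2\cdot O(\vartheta/N^2)=o(1)$. Pinsker's inequality proves the claim.

*Counting.* A vector with $\|r\|^2\le2\epsilon N$ has at most $128\epsilon N/\eta^2$ coordinates of size at least $\eta/8$. Sum over eligible pairs, using (5) and the claim. This gives
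$$\eta^2N^2\,\mathbb P_{\mathbf m}\big(\|r\|^2\le\epsilon N+2m\big)\le o(N^2)+CN\,\frac{128\epsilon N}{\eta^2}\sum_{\mathbf m'}\mathbb P_{\mathbf m'}\big(\|r\|^2\le\epsilon N+2m+2\big),$$
where the sum has two terms. Hence $\psi_m\le C'\epsilon\,\psi_{m+1}$, with $C'$ independent of $m$ and $\epsilon$. Take $\epsilon\le1/(2C')$.

**Part 3.** Since $\Pi A=0$,
$$\Pi(y-\hat y)=(1-\beta^\top h_0)\,r-\Pi Zh_0 .$$
Condition on the graph. By Part 1 and the law of large numbers, the Gram matrix of $[r,\Pi Z]$, divided by $N$, equals $\operatorname{diag}(\|r\|^2/N,\nu(d)\Sigma)$ up to an error tending to zero in probability. By Part 2, its least eigenvalue is whp at least $c$. The vector $(1-\beta^\top h_0,-h_0)$ has norm at least $(1+\|\beta\|^2)^{-1/2}$ for every $h_0$, which proves the bound. ∎

### A.3 Proof of Theorem 3

Dividing $\mu$ by $|\mu|$ and multiplying the weights by $\sqrt{|\mu|}$ leaves the tree unchanged and divides $\sup\inf\Phi_\mu$ by $|\mu|$. So assume $|\mu|=1$. Put
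$$E(t)=\int e^{-wt}\mu(dw),\qquad f=-E',\qquad g(t)=1-E(t)-tf(t)=\int_0^ts|f'(s)|\,ds .$$
The functions $E$ and $f$ are decreasing and log-convex. In particular, $f^2\le E|f'|$.

By [9, Thm. 2], a unimodular Galton–Watson tree with degree generating function $\varphi$ and finite second moment has expected atom at zero
$$\max_{x\in[0,1]}\{\varphi'(1)x\bar x+\varphi(1-x)+\varphi(1-\bar x)-1\},\qquad \bar x=\varphi'(1-x)/\varphi'(1).$$
Here $\varphi(1-x)=E(f(0)x)$, so this equals $\max_{0\le b\le f(0)}\Phi_\mu(f(b),b)$. The restriction $b\le f(0)$ can be dropped, because the derivative $f'(b)(b-f(f(b)))$ is negative beyond it. By convexity, $\Phi_\mu(f(b),b)=\inf_{b'}\Phi_\mu(f(b),b')$. For $a\ge f(0)$, the infimum equals $E(a)$, which is decreasing. This proves the equality in Thm. 3, and also
$$\sigma_\mu(\{0\})\ge E(f(b))-g(b)\quad\text{for all }b\ge0. \tag{6}$$

Fix $\lambda\ne0$. A rooted tree with root spectral measure $\sigma$ is a *pole* if $\sigma(\{\lambda\})>0$. It is *regular* if $\int(x-\lambda)^{-2}d\sigma<\infty$, and its *value* is then $\int(x-\lambda)^{-1}d\sigma$. It is *null* if it is regular with value $0$. A child is classified by its descendant subtree. Let $\mathfrak S$ be the set of nodes whose spectral measure in the whole tree has an atom at $\lambda$.

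**Proposition 3** ([10, Table 2, Lemma 8 and Thm. 2]). *In a unimodular random tree with root $o$, almost surely:*

1. *A tree or branch is null if and only if some child of its root is a pole. It is a pole if and only if all these children are regular and their values sum to $-\lambda$.*
2. *If $x\in\mathfrak S$, a neighbor $z$ lies in $\mathfrak S$ if and only if the branch rooted at $z$ away from $x$ is not null.*
3. *The components of $\mathfrak S$ are finite.*

*The expected atom at $\lambda$ equals $\mathbb E[(1-\frac12\deg_{\mathfrak S}o)\mathbb 1\{o\in\mathfrak S\}]-\mathbb P(o\in\partial\mathfrak S)$, where $\partial\mathfrak S$ is the outer boundary.*

For a node of weight $w$, the number of children of any given kind is Poisson, with mean $w$ times a rate that does not depend on $w$. Let $a$, $b$ and $\ell$ be the rates of non-null children, poles, and regular children of value $-\lambda$. By item 1,
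$$a=f(b),\qquad b+\ell\le a,\qquad b\ge\int w\cdot w\ell e^{-wa}\mu(dw)=\ell|f'(a)|.$$

Since $\lambda\ne0$, no node of $\mathfrak S$ is isolated in $\mathfrak S$. The root is a leaf of $\mathfrak S$ exactly when it has a single non-null child and that child has value $-\lambda$. This has probability $\ell f(a)$.

With probability $g(b)$, the root has at least two pole children. It is then null, and remains null when one of them is removed. By item 1 that child lies in $\mathfrak S$, so $o\in\partial\mathfrak S$. Hence
$$\sigma_\mu(\{\lambda\})\le\tfrac12\ell f(a)-g(b). \tag{7}$$
By (6) and (7), it suffices to show $\frac12\ell f(a)\le\max\{E(a),g(b)\}$. We may assume $\ell>0$.

*Case 1: $b\le2f(a)$.* Then $\ell f(a)^2\le\ell E(a)|f'(a)|\le bE(a)\le2f(a)E(a)$.

*Case 2: $f(a-t)\le t$ for some $t\in[0,a]$.* Take the least such $t$. Then $t>0$, $f(a-t)=t$ and $|f'(a-t)|\le1$.

Define the *core* of a tree by starting at the root and repeatedly following non-null children. Let $t_k$ be the rate of non-null children whose core has height less than $k$. Then $t_0=0$ and $t_{k+1}\le f(a-t_k)$, so $t_k\le t$ for all $k$.

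By items 2 and 3, a root in $\mathfrak S$ has a finite core. So the probability that the root is a leaf of $\mathfrak S$ is at most $tf(a)$, and $\ell\le t$. Since $f/E$ is nonincreasing,
$$\frac{f(a)}{E(a)}\le\frac{f(a-t)}{E(a-t)}\le\frac{|f'(a-t)|}{f(a-t)}\le\frac1t .$$
Thus $\ell f(a)\le E(a)$.

*Case 3: neither holds.* Put $x=b/a\in(0,1)$. Taking $t=(a-b)/2$ gives
$$\frac{(a-b)^2}4<f\Big(\frac{a+b}2\Big)^2\le f(a)f(b)<\frac{ab}2,$$
so $(1-x)^2<2x$. It follows that $(1-x)^2\le2x\log(2/x)$. Indeed, the logarithm is at least $1$ for $x\le2/e$, and the right side exceeds $1$ for $2/e<x<1$.

Log-convexity gives $|f'(b)|/f(b)\ge\log(f(b)/f(a))/(a-b)$, and $f(b)/f(a)>2/x$. Therefore
$$g(b)\ge\frac{b^2}2|f'(b)|\ge\frac{b^2\log(2/x)}{2(1-x)}\ge\frac{b^2(1-x)}{4x}=\frac{(a-b)b}4\ge\frac12\ell f(a).\qquad∎$$

### A.4 Proof of Theorem 4

Let $\phi_v(t)=\prod_i(1-\omega+\omega\cos tv_i)\ge0$, and let $\mathcal M$ denote the mean value $\lim_{T\to\infty}\frac1{2T}\int_{-T}^T$. Then
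$$F_v(x):=\mathbb P\Big(\sum_i\zeta_iv_i=x\Big)=\mathcal M[\phi_v(t)\cos tx].$$
We use three consequences.

- Adding coordinates to $v$ cannot increase $\rho(v)=F_v(0)$.
- The function $(\rho(v)-F_v(x))^{1/2}=(\frac12\mathcal M[\phi_v(t)|1-e^{\mathrm itx}|^2])^{1/2}$ is subadditive in $x$.
- A Bernoulli variable $\xi_i$ with mean in $[\kappa,1-\kappa]$ satisfies $|\mathbb Ee^{\mathrm it\xi_i}|\le1-\omega+\omega\cos t$. For independent such variables,
$$\sup_x\mathbb P\Big(\sum_i\xi_iv_i=x\Big)\le\rho(v). \tag{8}$$

**Lemma 4.** *Assume (a). Fix $J\subset H'\subset H$ with $|J|\le\log N$ and $n'=|H'|\ge\lfloor n/3\rfloor$, and let $B=A[H^c\cup H']$. With probability at least $1-e^{-cn}$, there is no real pair $(\lambda,v)$ such that $(B-\lambda)v$ is supported on $J$, $v_{H'}\ne0$, and $\rho(v_{H'})\ge N^{-3}$.*

*Proof.* **Step 1: few values.** Given such a pair, build $S\subset H'$ greedily from the empty set. Add an index $i\notin S$ whenever $F_{v_S}(v_i)<\frac{71}{72}\rho(v_S)$. Since
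$$\rho(v_{S\cup\{i\}})=(1-\omega)\rho(v_S)+\omega F_{v_S}(v_i),$$
each step multiplies $\rho$ by at most $1-\omega/72$. The process therefore stops with $s=|S|=O(\log N)$. The first step adds a nonzero coordinate, so $\varrho:=\rho(v_S)\in[N^{-3},1-\omega]$.

Every $v_i$ with $i\in H'\setminus S$ lies in the symmetric set $Q=\{x:F_{v_S}(x)\ge\frac{71}{72}\varrho\}$. We claim that
$$|Q|\varrho\le1-\omega. \tag{9}$$
This is clear if $Q=\{0\}$. Otherwise $|Q|\ge3$, and the sixfold sumset of $Q$ has at least $6|Q|-5\ge4|Q|$ elements. By subadditivity, $F_{v_S}\ge\varrho/2$ on this sumset. Hence $|Q|\varrho\le1/2$.

**Step 2: few patterns.** The span of $\{z\in\{-2,\dots,2\}^S:z^\top v_S=0\}$ has at most $5^{s^2}$ possible values. It determines the partition of $\{-1,0,1\}^S$ into level sets of $z\mapsto z^\top v_S$. Hence it determines $\varrho$, $|Q|$, and a representative $z$ for each element of $Q$.

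A *pattern* consists of $S$, this span, and a choice of representatives $z^{(i)}$ such that
$$v_i=(z^{(i)})^\top v_S\qquad(i\in H'\setminus S). \tag{10}$$
There are $e^{O(\log^2N)}$ choices of $S$ and the span. For each, there are at most $|Q|^{n'}$ choices of representatives.

**Step 3: one pattern.** Fix a pattern and let $T=H'\setminus(S\cup J)$. Condition on all entries outside the block $T\times S$ and its transpose. The rows of this block are independent.

For $I\subset T$, let $L_I(\lambda)$ be the matrix of the linear system formed by (10) and the rows $H^c\cup I$ of $(B-\lambda)v=0$. Its entries are affine in $\lambda$, and it depends only on the random rows in $I$. If $v\in\ker L_\emptyset(\lambda)$ and $v_S=0$, then $v_{H'}=0$ and $(A[H^c]-\lambda)v_{H^c}=0$. By (a),
$$\dim\ker L_\emptyset(\lambda)\le m:=s+\lfloor\log_2N\rfloor\quad\text{for all real }\lambda.$$

Let $\Lambda(I)$ be the set of real $\lambda$ at which $L_I(\lambda)$ has smaller rank than it has over the field $\mathbb R(\lambda)$. These are roots of a nonzero minor, so $|\Lambda(I)|\le N$. Call $v'$ *admissible* if $\rho(v'_S)\le\varrho$. For sets $I_0,I_1\subset T$ of size at most $m$, select the following *candidates* when they exist, by fixed rules that use only the indicated rows:

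- for each $I_0$, one pair $(\lambda',v')$ with $\lambda'\notin\Lambda(I_0)$ and $v'\in\ker L_{I_0}(\lambda')$ admissible;
- for each $I_0,I_1$ and $k\le N$, one pair in which $\lambda'$ is the $k$th element of $\Lambda(I_0)$ and $v'\in\ker L_{I_1}(\lambda')$ is admissible.

Suppose that a pair $(\lambda,v)$ as in the lemma has this pattern. We claim that some candidate satisfies $L_T(\lambda')v'=0$. Choose $I_0$ of size at most $m$ such that $L_{I_0}$ and $L_T$ have the same rank over $\mathbb R(\lambda)$. Their kernels then agree at every real point outside $\Lambda(I_0)$. If $\lambda\notin\Lambda(I_0)$, the first candidate for $I_0$ exists and works. Otherwise, choose $I_1$ of size at most $m$ with $\ker L_{I_1}(\lambda)=\ker L_T(\lambda)$, and use the second kind.

There are $e^{O(\log^2N)}$ candidates, and each depends on at most $2m$ specified rows. By (8), each other row in $T$ is satisfied with conditional probability at most $\varrho$, independently. Since $\varrho\ge N^{-3}$, the pattern occurs with probability at most
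$$e^{O(\log^2N)}\varrho^{|T|-2m}=e^{O(\log^2N)}\varrho^{n'}.$$
By Step 2 and (9), the sum over patterns is at most $e^{O(\log^2N)}(1-\omega)^{n'}\le e^{-cn}$. ∎

*Proof of Thm. 4.* Order $H$ with $H_0$ first. For $\lfloor n/3\rfloor\le t\le n$, let $H_t$ consist of its first $t$ elements, and put $B_t=A[H^c\cup H_t]$. By (b), no eigenvector of $B_t$ vanishes on $H_t$. In particular, all multiplicities of the first matrix are at most $\lfloor n/3\rfloor$. By Lemma 4 with $J=\emptyset$, whp every eigenvector of every $B_t$ has $\rho(v_{H_t})<N^{-3}$.

Given a $B_t$ with this property, fix one eigenvector for each eigenvalue. By (8), the next column is orthogonal to one of them with probability at most $N^{-2}$. By Fact 1, whp every step lowers every existing multiplicity by one and creates only simple eigenvalues. So $B_{n-1}$ and $B_n=A$ have simple spectrum, and they share no eigenvalue. If $B_{n-1}$ is singular, it follows that $A$ is invertible.

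It remains to treat invertible $B=B_{n-1}$. Fix $J\subset H_{n-1}\setminus H_0$ of size $\lfloor\log N\rfloor$, and condition on a $B$ satisfying the conclusion of Lemma 4 for this $J$. Let $\xi$ be the last column, without its diagonal entry. The matrix $A$ is singular exactly when $\xi^\top B^{-1}\xi$ equals that diagonal entry.

Let $Y$ and $W$ be the parts of $\xi$ on $J$ and on $H_{n-1}\setminus J$, padded with zeros, and let $Y',W'$ be independent copies. By two applications of Cauchy–Schwarz, as in [13], $\mathbb P(\det A=0\mid B)^4$ is at most the probability that the equality holds for all four combinations. Taking their alternating sum gives
$$\mathbb P(\det A=0\mid B)^4\le\mathbb P\big((W-W')^\top B^{-1}(Y-Y')=0\mid B\big).$$

We have $\mathbb P(Y=Y')\le(1-\kappa)^{|J|}=o(1)$. If $Y\ne Y'$, then $v=B^{-1}(Y-Y')$ is nonzero and $Bv$ is supported on $J$. Since $J\cap H_0=\emptyset$, hypothesis (b) gives $v_{H_{n-1}}\ne0$. Hence
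$$\rho(v_{H_{n-1}\setminus J})\le(1-\omega)^{-|J|}\rho(v_{H_{n-1}})\le N^{-2}.$$
By (8), the probability on the right is at most $o(1)+N^{-2}$. ∎
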